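# The training loss of shallow ReLU networks beyond the interpolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical mechanics describes wide networks in the limit where the number of examples $P$ and the width $N$ diverge at fixed load $\alpha=P/N$. Much less is known when the load is too large for the data to be fitted. Pacelli et al. observed numerically, at fixed input dimension $d$, a training loss that depends universally on $\alpha$ in this phase, and asked for a theory. We give a rigorous one for one-hidden-layer ReLU networks with noisy real labels. (i) For $d\ge2$ the interpolation threshold is exactly $\alpha=d+1$, the number of free parameters per neuron. (ii) For $d\ge4$ the optimal training loss tends to zero as a power of $N$ at every larger load. (iii) Among networks with polynomially bounded weights and subpolynomial test loss, it equals $N^{-2(d-1)/[3(\alpha-d-1)]+o(1)}$, independently of the distribution of the data. Without these restrictions the exponent is determined up to a factor of three.

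## I. Introduction

The proportional limit has been a productive setting for the theory of finite-width networks. Kernel renormalisation, obtained for linear networks in [2], was extended to non-linear ones by Pacelli et al. [1]. Recent work has developed it for deep architectures [3] and supplemented it with a condensate of hidden units [4].

Ref. [1] also points to a regime outside this description. Its Fig. 3 shows one-hidden-layer networks trained on random Gaussian inputs and labels, at fixed input dimension and varying width. The training losses collapse onto one curve as a function of $\alpha$, also where the data can no longer be fitted. The authors leave the theory of this phase open. Two questions arise: where does the phase begin, and how small can the loss be inside it?

The first question has been answered up to constants. Building on Baum's construction [5], Bubeck, Eldan, Lee and Mikulincer showed that $4\lceil P/d\rceil$ ReLU neurons fit arbitrary real labels on inputs in general position [6]. For smooth activations, Madden and Thrampoulidis came within a factor of about two of the parameter count [7]. On the second question, the closest work concerns binary labels. It includes the counting bounds of Cover [8] and of Mitchison and Durbin [9], and replica calculations in which $d\to\infty$ is taken first [10]. For noisy real labels, Shmalo [11] bounds from below the Lipschitz constant of a network that fits under the noise level. None of these results gives the size of the optimal loss.

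In this work we locate the threshold exactly and compute the decay of the loss above it.

*Problem setting.* The examples $(x_\mu,y_\mu)\in\mathbb R^d\times\mathbb R$, $\mu\le P$, are i.i.d. The inputs have a continuous positive density $p(x)\le Ce^{-c|x|^2}$. The conditional law of $y$ given $x$ has a uniformly bounded density, and $\mathbb Ey^2<\infty$. This includes the random task of [1], and any square-integrable target with Gaussian label noise. The network and its losses are

$$f(x)=\sum_{i=1}^Nv_i(w_i\cdot x+b_i)_+,\qquad \epsilon_{\rm t}=\frac1P\sum_\mu\big(y_\mu-f(x_\mu)\big)^2,\qquad \epsilon_{\rm g}=\mathbb E\big(y-f(x)\big)^2 .$$

We let $N,P\to\infty$ with $d$ fixed and $P/N\to\alpha$, and write "w.h.p." for "with probability tending to one". Let $E_N$ be the infimum of $\epsilon_{\rm t}$ over all networks. It is the zero-temperature limit of the Gibbs average of $\epsilon_{\rm t}$ under Gaussian priors.

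Fix $A\ge10$ and a sequence $B_N$ that grows faster than every power of $\log N$ and more slowly than every power of $N$. A network is *tame* if all its parameters are at most $N^A$ in absolute value and $\epsilon_{\rm g}\le B_N$. Let $E_N^{\rm tame}$ be the infimum of $\epsilon_{\rm t}$ over tame networks.

## II. Results

### A. The interpolation threshold equals the parameter count

By homogeneity, a ReLU neuron has $d+1$ free parameters. For $\alpha>d+1$ define

$$\gamma_*=\frac{d-1}{3(\alpha-d-1)} .$$

**Theorem 1.** *Let $d\ge2$. If $\alpha<d+1$, then w.h.p. some tame network has $\epsilon_{\rm t}=0$. If $\alpha>d+1$, then w.h.p. $E_N\ge N^{-6\gamma_*-o(1)}$.*

The smallest interpolating width is therefore $(1+o(1))P/(d+1)$. For random data in fixed dimension, this removes the whole gap between the construction of [6] and the parameter count.

### B. A universal power law above the threshold

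**Theorem 2.** *Let $d\ge4$ and $\alpha>d+1$. Then, in probability,*

$$-\frac{\log E_N^{\rm tame}}{\log N}\longrightarrow2\gamma_*=\frac{2(d-1)}{3(\alpha-d-1)} .$$

*In particular, w.h.p. $N^{-6\gamma_*-o(1)}\le E_N\le N^{-2\gamma_*+o(1)}$.*

Thus the optimal loss of a ReLU network has no non-zero limiting curve in $\alpha$. The quantity that converges to a universal function of the load is its exponent. It does not depend on the input density, on the target, or on the shape and strength of the noise.

### C. Three-neuron molecules

The formula can be understood by a heuristic count. A hyperplane splits the inputs in about $N^d$ ways. As the neurons are unordered, each carries at most $(d-1)\log N$ of discrete entropy. An isolated neuron cannot use this entropy, because its amplitude must be so small that its precise position is irrelevant.

Three neurons with almost equal hyperplanes can instead form a bump of height one and width $1/N$. Such a *molecule* exploits the full entropy of one hyperplane and retains all its $3(d+1)$ real parameters. Fitting each of the remaining $P-(d+1)N$ labels to precision $\Delta$ costs a factor $\Delta$. The balance

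$$N^{(d-1)N/3}\,\Delta^{P-(d+1)N}\approx1$$

gives $\Delta=N^{-\gamma_*}$. The Methods prove that this balance is attained and that no tame arrangement of neurons improves on it.

Both constructions use an amplification principle (Lemma 2). If a bounded set of label vectors of volume $e^{-O(N)}$ can be fitted, then typical labels can be fitted with an arbitrarily small fraction of extra neurons.

## III. Discussion

The threshold is sharp without any restriction on the network. The exponent is sharp for tame networks, so a network that beats it must have a polynomially large test loss or superpolynomial weights. We expect that such networks bring no gain, but have not proved it. For them the factor of three in Theorem 2 remains.

The condition $d\ge4$ is used chiefly to pass one hyperplane through four prescribed sets, and we believe it is technical. Our constants depend on $d$, so the regime $d\propto N$ is not covered. The proofs are not algorithms, and the optimal networks rely on fine cancellations. A collapse such as that of [1] may well describe what training reaches at moderate widths. For ReLU units, Theorem 2 shows that it cannot persist as the curve of the global optimum.

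## Methods

### A. Notation and standard tools

Constants $c,C>0$ are independent of $N$ but may depend on parameters fixed earlier. We write $u(X)=(u(x_\mu))_\mu$.

Fix $\delta>0$ and a cube $D$ carrying all but a fraction $\delta$ of the input law. Inputs outside $D$ are discarded in Sec. H and corrected individually in Secs. E and G. From Sec. C on, $P$ and $\alpha$ therefore refer to the inputs in $D$, whose density is bounded above and below. All conditions on $\alpha$ are strict inequalities and $\delta$ is arbitrary, so a construction may use $O(\delta)N$ extra neurons. The constants in $O(\delta)$ depend only on $d$ and $\alpha$.

*Individual corrections.* W.h.p. the first coordinates of the inputs are $N^{-3}$ apart. A triangular bump in that coordinate, of half-width $N^{-7}$, uses three neurons and changes the output at one input only. Up to $P$ corrections of size at most $N^2$ need parameters below $N^{10}$ and have total $L^2(p)$ norm $o(1)$.

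A hyperplane is $H=(n,b)\in S^{d-1}\times[-L,L]$, with $L$ large and fixed. We put $h(x)=n\cdot x-b$ and write $x_\parallel$ for orthonormal coordinates along $H$. The uniform probability measure is $dH$, and $\mathcal Ru(H)=\int_Hu$ is the Radon transform. We use the following facts.

**(F1)** $\mathcal R:L^2(D)\to L^2(dH)$ gains $(d-1)/2$ derivatives [12]. It is therefore compact, with singular values $O(j^{-(d-1)/(2d)})$.

**(F2)** For $u_1,\dots,u_d\ge0$ on $D$, the Blaschke–Petkantschin formula [13] gives $\int\prod_a\mathcal Ru_a\,dH\ge c\prod_a\int u_a$.

**(F3)** Let $j\le d$ points of $D$ span a simplex of volume at least $\kappa$. The hyperplanes that pass within $s$ of each point, and whose normal is within $t\ge s$ of a given direction, have measure at most $C_\kappa s^jt^{d-j}$.

**(F4)** W.h.p. every slab of width $t$ contains at most $C(Nt+\log N)$ inputs of $D$, by Chernoff's bound and a net.

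**(F5)** Suppose the hyperplanes $H_j$ pass within $C/N$ of distinct inputs, and $|u_j(x)|\le C(1+|x|)\mathbf 1\{N|h_j(x)|\le C(1+|x|)\}$. Then $\|\sum_ju_j\|_{L^2(p)}\le(\log N)^C$.

The last fact is Córdoba's argument [14]. The region $|x|>\log N$ is negligible. Elsewhere, two such slabs at distance $t$ overlap in volume at most $(\log N)^CN^{-2}/(t+1/N)$. By (F4), at most $C(Nt+\log N)$ of them lie within distance $t$ of a given one. Summing over dyadic $t$ gives the bound.

### B. The counting bound

A hyperplane splits the inputs in at most $CP^d$ ways [8]. Hence there are at most $C^NN^{(d-1)N}$ multisets of $N$ activation patterns. For each, $f(X)$ lies in a subspace of dimension at most $(d+1)N$.

W.h.p. $\|y\|\le C\sqrt N$. The part of each subspace within a ball of radius $C\sqrt N$ is covered by $(C/\Delta)^{(d+1)N}$ balls of radius $\Delta\sqrt N$. Given the inputs, $y$ lies in a ball of radius $C\Delta\sqrt N$ with probability at most $(C\Delta)^P$. Therefore

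$$\mathbb P(E_N<\Delta^2)\le C^NN^{(d-1)N}\Delta^{P-(d+1)N}+o(1).$$

This proves the second assertion of Theorem 1.

### C. Poisson statistics in thin slabs

Divide $D$ into dyadic cubes of side $\tau\asymp1/\log N$. Let $p_\mu$ be the input density conditioned on the cube of $x_\mu$. For $a\in\mathbb C^P$ put $[a]=N^{-1}\sum_\mu a_\mu p_\mu$. Cut the indices into consecutive batches of size about $\sqrt N$. W.h.p. $\sum p_\mu\le C\sqrt N$ over every batch, so that $|[a]|\le C\|a\|_\infty$.

Fix finitely many disjoint bounded intervals $I_s$, and call $\{x:Nh(x)\in I_s\}$ the *layers* of $H$. For marks $|\chi_{\mu s}|\le1$ define

$$F_\chi(H)=\prod_s\prod_{\mu:\,Nh(x_\mu)\in I_s}\chi_{\mu s},\qquad \bar F_\chi=\exp\sum_s|I_s|\,\mathcal R[\chi_{\cdot s}-1].$$

The next lemma is a transference principle in the spirit of [15]. The marks may be chosen after seeing the inputs.

**Lemma 1.** *For every bounded $\phi$, $\sup_\chi|\int\phi(F_\chi-\bar F_\chi)\,dH|\to0$ in probability.*

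*Proof.* Condition on the cubes and fix $\chi$. The mean of $F_\chi$ is $\prod_\mu(1+z_\mu)$, where $z_\mu=\sum_s(\chi_{\mu s}-1)\mathbb P(Nh(x_\mu)\in I_s)$. As $|z_\mu|\le C/(N\tau)$, this mean is $e^{\sum z_\mu}+o(1)$. The exponent is a sum of averages of $\mathcal R[\chi_{\cdot s}-1]$ over shifts of $b$ of order $1/N$. By (F1), the mean is $\bar F_\chi+o(1)$ in $L^1(dH)$, uniformly in $\chi$.

Reveal the inputs in order. The $\mu$-th martingale increment of $\int\phi F_\chi$ is

$$\frac1N\sum_s(\chi_{\mu s}-1)\Big(T_sW_\mu(x_\mu)-\int T_sW_\mu\,p_\mu\Big),\qquad T_sW(x)=N\int W(H)\mathbf 1\{Nh(x)\in I_s\}\,dH .$$

Here $W_\mu$ is the product of $\phi$, the factors already revealed and the means of the later factors. It satisfies $|W_\mu|\le C$ and $\|W_{\mu+1}-W_\mu\|_1\le C/N$. The increments are $O(1/N)$.

The operator $T_s$ is a bounded averaging in $b$ followed by $\mathcal R^*$. By compactness, $T_sW$ differs from its averages over cubes by $o(1)$ in $L^2(D)$, uniformly over bounded $W$. Within a batch, replacing $W_\mu$ by its first value changes $T_sW_\mu$ by $O(\tau^{-d}N^{-1/2})$ in $L^1(p_\mu)$. Since $\sum p_\mu\le C\sqrt N$ over the batch, the conditional variances of all increments add up to $o(1/N)$, deterministically.

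For each fixed $\lambda$, the exponential moments of the real and imaginary parts at parameter $\pm\lambda N$ are thus $e^{o(N)}$. Any fixed deviation has probability below $e^{-KN}$ for every $K$. Finally, $\int\phi F_\chi$ and its mean are $C$-Lipschitz in $\|\chi\|_\infty$. A union bound over a net of $e^{O(N)}$ marks completes the proof. ∎

**Corollary 1.** *Fix $\beta>0$, $r\le d-1$ and integers $m_{as}\ge0$ for $a\le r$. There is $c_0>0$ such that the following holds w.h.p. Take any disjoint sets of inputs $B_1,\dots,B_r$ of size at least $\beta N$, and any $\pi\in[0,1]^P$ with $\sum\pi_\mu\ge\beta N$. Then a set of hyperplanes of measure at least $c_0$ has $\mathcal R[\pi]\ge c_0$ and has, in each layer $s$, exactly $m_{as}$ inputs of each $B_a$ and no others.*

*Proof.* Put $\chi_{\mu s}=z_{as}$ on $B_a$ and $\chi_{\mu s}=0$ elsewhere. Extract the coefficient of $\prod z_{as}^{m_{as}}$ by Cauchy's formula on the unit torus. In $F_\chi$ it is the indicator of the required occupation. In $\bar F_\chi$ it is at least $c\prod\mathcal R[\mathbf 1_{B_a}]^{m_{as}}$.

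By (F2), the bounded functions $\mathcal R[\mathbf 1_{B_a}]$ and $\mathcal R[\pi]$ all exceed some $c$ on a set of measure at least $c$. Apply Lemma 1 with $\phi$ a Lipschitz cutoff of $\mathcal R[\pi]$. By (F1) these test functions form a precompact family, so the convergence is uniform over them. ∎

### D. From exponentially small volume to high probability

**Lemma 2.** *Fix $K$. Let $\mathcal A\subset\{z:\|z\|_1\le KP\}$ be a Borel set chosen without looking at the labels. Outside an event of probability $o(1)$, if $\mathcal A$ has volume at least $e^{-KP}$, then there are $a\in\mathcal A$ and a network $u$ such that $y_\mu=a_\mu+u(x_\mu)$ for all but $O(\delta)N$ indices. The network has $O(\delta)N$ neurons, parameters $O(N^2)$, supremum $O(N)$ and $L^2(p)$ norm at most $(\log N)^C$.*

*Proof.* We first work modulo one. Let $\phi$ be the uniform density on the image of $\mathcal A$ in $\mathbb T^P$. The $\ell^1$ ball meets $e^{O(P)}$ unit cubes, so $\|\phi\|_2\le e^{K'P}$.

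*Step 1: a random shift.* Partition the hyperplanes into finitely many small cells of equal measure. Put

$$Z=\sum_{j\le\delta N}\xi_j\mathbf 1_{S_j},\qquad S_j=\{\mu:0\le Nh_j(x_\mu)\le k\}.$$

The $\xi_j$ are uniform in $[0,1]$, each $H_j$ is uniform in a prescribed cell, and all are independent. The cells are used equally often. Replace $S_j$ by the empty set if it has more than $k'$ elements, or if an input is within $N^{-2}$ of the boundary of its slab.

Let $t\in\mathbb Z^P$ have support $T$ with $|T|>\delta N$. The Fourier coefficient of the $j$-th term is $\mathbb P(\sum_{S_j}t_\mu=0)$. Apply Lemma 1 with $\chi_\mu=e^{2\pi i\xi t_\mu}$, and then Hölder's inequality in $\xi$. Before the replacement, the coefficient is at most $o(1)$ plus the cell average of

$$\int_0^1e^{-k(1-\cos2\pi\xi)\mathcal R[\mathbf 1_T]}\,d\xi\le C\big(1+k\mathcal R[\mathbf 1_T]\big)^{-1/2}.$$

The functions $\mathcal R[\mathbf 1_T]$ are bounded, have mean at least $c\delta$, and form a precompact family. Given $\varepsilon>0$, take the cells small enough. Then in a fraction $c(\delta)$ of the cells we have $\mathcal R[\mathbf 1_T]\ge c(\delta)$ outside a set of relative measure $\varepsilon$. Next take $k$ large, and then $k'$ large. In these cells the coefficient is at most $3\varepsilon$. Hence

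$$\big|\mathbb Ee^{2\pi it\cdot Z}\big|\le(3\varepsilon)^{c'(\delta)N}\quad\text{whenever }|T|>\delta N .$$

*Step 2: sparse frequencies.* We use Delsarte's polynomial argument for covering radii [16]. Let $\psi(y)=\mathbb E\phi(y-Z)$ and $m=\lfloor\delta N\rfloor$. Averaging a function over resampling $j$ random coordinates is a Fourier multiplier, and a polynomial of degree $j$ in $|T|$. Some linear combination $\mathcal Q$ of these operators, with $j\le m$, therefore has multiplier $\prod_{i=1}^m(1-|T|/i)$.

This multiplier is $1$ at $|T|=0$, vanishes for $1\le|T|\le m$, and is at most $2^P$ in modulus. Thus $\|\mathcal Q\psi-1\|_2\le2^Pe^{K'P}(3\varepsilon)^{c'N}$. But $\mathcal Q\psi$ vanishes at points whose Hamming distance from $\{\psi>0\}$ exceeds $m$. By the choice of $\varepsilon$, these points have measure at most $e^{-K''P}$, with $K''$ as large as we wish.

The labels have a bounded density and w.h.p. $\|y\|_1\le CP$. So w.h.p. $y\equiv a+Z\pmod1$ outside $m$ coordinates, for some $a\in\mathcal A$ and some realisation of $Z$. Rewrite $Z$ in a basis chosen among the $\mathbf 1_{S_j}$, and reduce the coefficients modulo one.

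*Step 3: the integer part.* On the remaining coordinates, $y-a-Z$ is an integer vector of $\ell^1$ norm $O(P)$. Discard $\delta N$ coordinates so that its entries are bounded by a constant $V$.

For each of its values, apply Corollary 1 repeatedly with $r=1$. Each application gives a slab that contains exactly $\lceil1/\delta\rceil$ untreated inputs with that value and no other input. We may again require a margin $N^{-2}$, since this excludes measure $O(1/N)$. Stop when fewer than $\delta N/V$ inputs with that value remain.

On the inputs, every slab indicator used above agrees with a trapezoid made of four neurons. In each of the two families the indicators are linearly independent, so they have distinct representatives, and (F5) bounds the norm. ∎

### E. Molecules and exact interpolation

Fix $m\ge3$ and a hyperplane $H$, and put $s=Nh(x)$. Interpolate $s(m-1-s)$ linearly between the integers $0,\dots,m-1$, and extend it by zero. The result has affine pieces $\ell_0=0,\ell_1,\dots,\ell_{m-1},\ell_m=0$ and $m$ non-zero kinks, with signs $\varsigma_i$.

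Perturb $\ell_1,\dots,\ell_m$ by affine functions of $(s,x_\parallel)$ whose coefficients are at most a small constant $\kappa_0$. The *molecule*

$$\sum_{i=0}^{m-1}\varsigma_i\big(\varsigma_i(\ell_{i+1}-\ell_i)\big)_+$$

has $m$ neurons. On $D$ it equals the corresponding perturbed piece wherever $s$ is at least $1/8$ away from $0,\dots,m-1$. After subtracting $\ell_m\mathbf 1\{s>m-1\}$, it satisfies the bound in (F5).

We only use *clean* hyperplanes, for which no input has $s$ within $1/4$ of these integers. This prescribes empty layers in Corollary 1.

Call $H$ *regular* if any $d+1$ inputs with $|s|\le m$ span a simplex of volume at least $\kappa$ in the coordinates $(s,x_\parallel)$. In these coordinates the inputs have bounded intensity on a bounded set. So the expected measure of irregular hyperplanes tends to zero with $\kappa$, uniformly in $N$. By Markov's inequality this measure is below $c_0/2$, except with a probability that we can make arbitrarily small.

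*Proof of the first assertion of Theorem 1.* Take $m=\lceil1/\delta\rceil$ and leave $\ell_m=0$. By Corollary 1, choose clean regular hyperplanes one after another. Each has $d+1$ unused inputs, and no others, in each of its $m-1$ inner pieces. Stop when fewer than $\delta N$ inputs are unused. This takes at most $\frac m{m-1}\frac P{d+1}$ neurons.

As its perturbation varies, each piece takes on its $d+1$ inputs a bounded set of values of volume at least $c$. Let $\mathcal A$ be the product of these sets, with $[0,1]$ at each unused input. Lemma 2 and individual corrections give an interpolating network with $P/(d+1)+O(\delta)N$ neurons. It is tame by (F5). ∎

### F. Linear independence of the tails

From now on $m=3$. To use all parameters we also need the outer piece $\ell_3$, which acts on a whole half-space. We call it the *tail*.

Fix an integer $J$ and $0<\eta<1/4$, and put $\omega=N^{-1/d-\eta}$. Partition the hyperplanes into cells of equal measure $\asymp\omega^d$ and diameter $O(\omega)$. A *block* consists of $J$ hyperplanes in one cell. Its *reference law* chooses a uniform cell and then independent uniform hyperplanes in it. The tail functions of a block are

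$$g=(N\omega)^{-1/2}\sum_{i=1}^Jm_i\,\mathbf 1\{Nh_i>2\},\qquad\sum_im_i=0,$$

where each $m_i$ is affine in the coordinates $(h_1/\omega,x_\parallel)$ of $H_1$. They vanish outside $|h_1|\le C\omega(1+|x|)$. Let $|g|$ be the Euclidean norm of the $(d+1)(J-1)$ coefficients of $m_1,\dots,m_{J-1}$. In this section, vectors are restricted to a fixed set of *bulk* indices.

**Lemma 3.** *Fix $\beta,\kappa,c_0>0$. There is $c>0$ such that the following holds w.h.p. For every subspace $V$ of codimension at least $2\beta N$, there are $\pi\in[0,1]^P$ with $\sum\pi_\mu\ge\beta N$ and an exceptional set of hyperplanes of measure $o(1)$, uniformly in $V$. If the hyperplanes of a block are $\kappa\omega$ apart, $H_1$ is not exceptional and $\mathcal R[\pi](H_1)\ge c_0$, then $\operatorname{dist}(g(X),V)\ge c|g|$ for all its tail functions.*

*Proof.* Let $|g|=1$ and write $g=(N\omega)^{-1/2}G(h_1/\omega,x_\parallel)$. If $0\le w\le C$ and $\mathcal Rw(H_1)\ge c_0$, then

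$$\int_{H_1}\int G(t,x_\parallel)^2\,w\,dt\,dx_\parallel\ge c_1. \tag{1}$$

Indeed, $G$ is affine between $J$ distinct hyperplanes. If $G(\cdot,x_\parallel)=0$ for a set of $x_\parallel$ of positive measure, then every $m_i$ vanishes. Compactness, weak for $w$, makes the bound uniform.

Approximate $G$ by a function that is constant on products $I\times Q$ of intervals and dyadic cubes of a fixed size $\varepsilon$. By (F4), the error in $g(X)$ has norm $O(\sqrt\varepsilon)$. We will construct a subspace $V_0$ of dimension $o(N)$. Let $\Pi$ be the orthogonal projection onto $(V+V_0)^\perp$, and put $\pi_\mu=\Pi_{\mu\mu}$.

It suffices to prove the following in $L^1(dH_1)$, uniformly in $\Pi$. For the approximating function, the off-diagonal terms of $\|\Pi g(X)\|^2$ are $o(1)$, and the diagonal terms give the integral (1) with $w=[\pi]$, up to $o(1)$.

*Off-diagonal terms.* For intervals $I,I'$ put $\phi_x(H)=\omega^{-1/2}\mathbf 1\{h(x)/\omega\in I\}$, and define $\phi'_x$ likewise. For cubes $Q,Q'$ put $\Gamma_{\mu\nu}=\mathbf 1_Q(x_\mu)\Pi_{\mu\nu}\mathbf 1_{Q'}(x_\nu)$. We need

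$$\frac1N\sum_\mu\Big\|\phi_{x_\mu}\sum_{\nu\ne\mu}\Gamma_{\mu\nu}\phi'_{x_\nu}\Big\|_{L^1(dH)}=o(1). \tag{2}$$

By (F1), the $j$-th eigenvalue of $\mathbb E\,\phi'_x\otimes\phi'_x$ is $O(\omega j^{-(d-1)/d})$. Let $\mathsf E$ project onto the top $\lfloor N^{1-\eta}\rfloor$ eigenvectors $e_i$. Then $\mathbb E\|\mathsf E\phi'_x\|^2=O(N^{-\eta})$, and the remaining eigenvalues are $O(N^{-1-\eta/d})$.

Include in $V_0$ the vectors $(\mathbf 1_{Q'}(x_\nu)\langle e_i,\phi'_{x_\nu}\rangle)_\nu$. Include also the coordinate vector of each input that has $\|\mathsf E\phi'_{x_\nu}\|^2>N^{-\eta/2}$, or that has another input within $N^{\eta/2}\omega$. W.h.p. there are $o(N)$ such inputs. Then

$$\sum_{\nu\ne\mu}\Gamma_{\mu\nu}\phi'_{x_\nu}=\sum_{\nu\ne\mu}\Gamma_{\mu\nu}(1-\mathsf E)\phi'_{x_\nu}-\Gamma_{\mu\mu}\mathsf E\phi'_{x_\mu},$$

and the last term has norm at most $N^{-\eta/4}$.

Fix $\mu$. Let $\xi_\nu$ be $(1-\mathsf E)\phi'_{x_\nu}$ restricted to the support of $\phi_{x_\mu}$. Set it to zero if $\|\mathsf E\phi'_{x_\nu}\|^2>N^{-\eta/2}$ or $|x_\nu-x_\mu|\le N^{\eta/2}\omega$. Given $x_\mu$, these vectors are i.i.d., with $\|\xi_\nu\|^2\le CN^{-\eta/2}$.

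Rudelson's inequality [17] states that $n\ge2$ i.i.d. vectors with $\|\xi\|^2\le b$ satisfy $\mathbb E\|\sum\xi_\nu\otimes\xi_\nu\|\le C(n\|\mathbb E\,\xi\otimes\xi\|+b\log n)$. So $\Lambda_\mu=\|\sum_{\nu\ne\mu}\xi_\nu\otimes\xi_\nu\|$ has expectation $o(1)$. Since $\sum_\nu\Gamma_{\mu\nu}^2\le1$, the $\mu$-th term of (2) is at most $C(\Lambda_\mu^{1/2}+N^{-\eta/4})$, for every $\Pi$. This proves (2).

*Diagonal terms.* Let $k_x=\omega^{-1/2}\phi_x$ and $\bar k_\mu=\int k_x\,p_\mu(x)\,dx$. Uniformly over weights $0\le a_\mu\le1$,

$$\Big\|\frac1N\sum_\mu a_\mu(k_{x_\mu}-\bar k_\mu)\Big\|_2^2\le\frac1{N^2}\sum_{\mu,\nu}\big|\langle k_{x_\mu}-\bar k_\mu,k_{x_\nu}-\bar k_\nu\rangle\big| .$$

The kernel $\langle k_x,k_{x'}\rangle$ is at most $C/(|x-x'|+\omega)$. It converges to a multiple of $1/|x-x'|$, locally uniformly off the diagonal. As $N\omega\to\infty$, the right-hand side has expectation $o(1)$. By (F1), $N^{-1}\sum a_\mu\bar k_\mu=|I|\mathcal R[a]+o(1)$ in $L^2(dH)$. Taking $a_\mu=\pi_\mu\mathbf 1_Q(x_\mu)$ gives the claim.

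Finally choose $\varepsilon$ small compared with $c_1$. ∎

### G. Construction above the threshold

We prove the upper bound on $E_N^{\rm tame}$. Let $\gamma<\gamma_*$ and $\Delta=N^{-\gamma}$. Put $\sigma=3(\alpha-d-1)$, $M=N/3$ and $J=\lceil1/\delta\rceil$. Choose $\eta$ so small that

$$\gamma\sigma<d-1-d\eta. \tag{3}$$

Split the indices into about $(d+1)M$ *bulk* points, $M$ *link* points and $(2d+1+\sigma)M$ *private* points. We build the construction from a sample $\bar X$. The actual inputs $X$ are obtained by resampling each private point within its cube of a grid of side $\kappa'/N$. Here $\kappa'$ is much smaller than the regularity constant $\kappa$ below. The sample $X$ has the correct law.

#### 1. A random pattern of hyperplanes

There are $J$ generations of molecules. Generation $j$ has $(1-j/J^2)M/J$ molecules, up to rounding, grouped into blocks. Each has a clean hyperplane, and its two inner pieces contain exactly the following inputs.

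- The left piece contains $d+1$ unused private points.
- The right piece contains $k_j=d+\lfloor j\sigma\rfloor-\lfloor(j-1)\sigma\rfloor$ unused private points and one unused link point.
- If $j>1$, the right piece also contains one link point introduced by generation $j-1$ and not yet reused.

The links join the molecules into chains. Their purpose is to handle non-integer $\sigma$.

Call a block *regular* if it meets the following conditions.

- Its hyperplanes are regular and $\kappa\omega$ apart.
- Its slabs $\{-1/4\le Nh_i\le9/4\}$ share no input and contain at most $1/\kappa$ inputs each.
- Any $d$ of these inputs span a simplex of volume at least $\kappa$.
- Any $d+1$ of them, not all from one slab, span a simplex of volume at least $\kappa\omega$.

In the block's scaled coordinates, the inputs have bounded intensity on $J$ distinct hyperplanes, and exact degeneracy is a null event. So the expected measure of irregular blocks tends to zero with $\kappa$, uniformly in large $N$.

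Choose the blocks one after another, generation by generation. At each step let $V$ be the span of the earlier tail functions on the bulk points. Draw the new block from the reference law, conditioned on being regular, on having the prescribed contents, and on satisfying $\operatorname{dist}(g(\bar X),V)\ge c|g|$.

This conditioning event has probability at least a constant. Indeed, by our choice of sizes, the three sets of available points have size at least $\beta N$, and $V$ has codimension at least $2\beta N$, for some $\beta=\beta(J)>0$. Apply Corollary 1 with $r\le3\le d-1$ and the weights $\pi$ of Lemma 3. By Jensen's inequality, all $J$ hyperplanes qualify with probability at least $c_0^J$. It remains to remove the irregular and the exceptional blocks.

We obtain a random pattern $\theta$ with the following property:

$$\text{given the past, each block has density at most }C\text{ relative to the reference law.} \tag{4}$$

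The bulk matrix of all tail functions has Gram determinant at least $c^N$. By the Cauchy–Binet formula it has a maximal minor of size at least $c^N$, with a smaller $c$. Call an index *covered* if it is a row of this minor, a used private point, or a link in two molecules. All but $O(\delta)N$ indices are covered.

#### 2. A random network

Independently, perturb each inner piece with coefficients uniform in $[-\kappa_0,\kappa_0]$. Give each block a tail function with coefficients uniform in $[-1,1]$, by taking $\ell_3=(N\omega)^{-1/2}m_i$ in its $i$-th molecule. This perturbation is $o(1)$ in the molecule's own coordinates.

Let $f$ be the resulting network, which has at most $N$ neurons, and let $g$ be the sum of its tail functions. Define $Y_\mu=f(x_\mu)$ on covered indices. Let the other $Y_\mu$ be independent and uniform in $[0,1]$.

By (4), the expected number of blocks whose tail function can be non-zero at $x$ is at most $CN\omega(1+|x|)$. Their contributions are independent and centred given $\theta$. Hence $\mathbb Eg(x)^2\le C(1+|x|)^3$. The bounds of Chernoff and Hoeffding and (F5) then show that, with probability at least $3/4$,

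$$\|Y\|_1\le CP,\qquad\|f\|_{L^2(p)}\le(\log N)^C,\qquad|\nabla g|\le\omega^{-1}\log N\ \text{ at all used private points.} \tag{5}$$

This can be ensured by an event that does not depend on the resampling. On the small cube of a used private point, $f$ is affine.

#### 3. Two patterns are rarely aligned

Let $\mathcal B$ be a regular block, and $\mu$ a private point in one of its right pieces. Let $\vartheta_\mu$ be the sine of the angle between the central normals of two cells: that of $\mathcal B$, and that of the block of $\theta$ which uses $\mu$. Put $\vartheta_\mu=1$ if $\theta$ does not use $\mu$.

Call $\mu$ *near* if $\vartheta_\mu<N^{-1/d}$, and *far* otherwise. Call a molecule of $\mathcal B$ *bad* if it has at least $d$ near points. Define

$$W_\theta(\mathcal B)=\Delta^{-\sigma\,\#\{\text{bad molecules}\}}\prod_{\mu\text{ far}}\vartheta_\mu^{-1},$$

and $W_\theta=0$ on irregular blocks.

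**Lemma 4.** *$\mathbb E_\theta W_\theta(\mathcal B)\le C$ for every $\mathcal B$.*

*Proof.* Sum over the choice of $b$ bad molecules, of $d$ near points in each, and of the far points used by $\theta$. Sum also over the partition of these selected points according to the block of $\theta$ that uses them. There are boundedly many choices. By (4), the parts contribute independent factors, each at most $CN$ times an expectation under the reference law.

*A part with $j$ far points.* Here $j\le d-1$, since otherwise (regularity) the two normals would be within $O(\omega)$. By (F3), the cell passes within $C\omega$ of these points, at angle at most $t$, with probability at most $C\omega^jt^{d-j}$. Given the cell, its molecules contain the points with probability at most $C(N\omega)^{-j}$. The factor is at most

$$CN^{1-j}\sum_{t\ge N^{-1/d}\text{ dyadic}}t^{d-2j}\le C .$$

For $j=1$ the sum converges, and for $j\ge2$ the expression is $O(N^{1-j+j/d})$.

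*A part with $j$ near points.* By regularity, a molecule of $\theta$ contains at most $d$ of the selected near points. Given the cell, the probability is again at most $C(N\omega)^{-j}$. For $j\le d$, the cell has probability at most $C\omega^jN^{-(d-j)/d}\le C/N$. For $j>d$ it has probability at most $C\omega^d\le C/N$. The factor is thus at most $C(N\omega)^{-j}$.

Altogether each choice contributes at most $C\Delta^{-\sigma b}(N\omega)^{-db}$, which is bounded by (3). ∎

Let $\mathcal G$ be the event that (5) holds and that the reference mean of $W_\theta$ is at most a large constant. Then $\mathbb P(\mathcal G\mid\bar X)\ge1/2$.

#### 4. The collision probability

Let primes denote an independent copy of the construction, with the same $\bar X$ and $X$. We claim that

$$\mathbb P\big(\mathcal G\cap\mathcal G',\ \|Y-Y'\|_\infty\le\Delta\ \big|\ \bar X\big)\le C^N\Delta^P. \tag{6}$$

Fix both patterns. We assign to as many indices as possible a random variable that controls $Y_\mu-Y'_\mu$, and integrate in the following order.

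*Indices not covered by $\theta'$.* The uniform variable $Y'_\mu$ gives a factor $2\Delta$.

*Far points of molecules of $\theta'$ that are not bad.* We integrate over the position of $x_\mu$ in its small cube. There, the inner piece of $f'$ has gradient $\lambda'Nn'+O(1)$, where $n'$ is its normal and $1/2\le|\lambda'|\le2$. The same holds for $f$ if $\theta$ uses $\mu$; otherwise $Y_\mu$ does not depend on the position. By (5), the tail gradients are $o(N^{1-1/d})$. The gradient of $Y_\mu-Y'_\mu$ therefore has size at least $cN\vartheta_\mu$. This gives a factor $C\Delta/\vartheta_\mu$.

*Other points in molecules of $\theta'$.* By regularity, the perturbation of one piece can control up to $d+1$ of its points, with a factor $C\Delta$ each. Each left piece controls all its points. The right piece of a molecule that is not bad controls its near points, of which there are at most $d-1$, and its covered links. A link between two such molecules is assigned to one of them.

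Now take a maximal run of $m$ consecutive bad molecules in a chain. Their right private points and internal links number $m(d+1)-1+e$, where $e=\sum(k_j-d)<m\sigma+1$. Choose a root in the run, with $k_j\ge d+1$ if $e\ge1$. Every other molecule controls $d$ private points and its link towards the root. The root controls $\min(k_j,d+1)$ private points. At most $\max(e-1,0)\le m\sigma$ points remain uncontrolled.

The links form a forest. So the molecules can be ordered in such a way that the map from perturbations to controlled values is block triangular, and the factors multiply.

*Covered bulk points.* At these points $f'=g'$. Integrating over the tail coefficients and using the minor gives a factor $\Delta$ per point, up to $C^N$.

Given the patterns, the probability in (6) is thus at most $C^N\Delta^P\prod_{\mathcal B\in\theta'}W_\theta(\mathcal B)$. On $\mathcal G$, property (4) bounds the expectation of the product over $\theta'$ by $C^N$. This proves (6).

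#### 5. Conclusion

By Markov's inequality, w.h.p. (6) also holds conditionally on $X$, with a larger $C$. Partition $\mathbb R^P$ into cubes of side $\Delta$. By the Cauchy–Schwarz inequality, the values of $Y$ on $\mathcal G$ meet at least $C^{-N}\Delta^{-P}$ of them. Their union $\mathcal A$ has volume at least $C^{-N}$ and lies in an $\ell^1$ ball of radius $CP$.

Apply Lemma 2, and correct the uncovered and exceptional inputs individually. We obtain a tame network with $(1+O(\delta))N$ neurons and $\epsilon_{\rm t}\le\Delta^2$. Hence $E_N^{\rm tame}\le N^{-2\gamma_*+o(1)}$. ∎

### H. The lower bound for tame networks

Fix $\gamma>\gamma_*$, $\Delta=N^{-\gamma}$ and a small $\eta>0$. We write $\lesssim$ for inequalities that hold up to a factor $N^{O(\eta)}$.

**Proposition.** *On the event (F4), the vectors $f(X)$ with $f$ tame and $\|f(X)\|\le C\sqrt N$ can be covered by $N^{((d-1)/3+O(\eta))N}\Delta^{-(d+1)N}$ balls of radius $\lesssim\Delta\sqrt N$.*

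As in Sec. B, it follows that

$$\mathbb P(E_N^{\rm tame}<\Delta^2)\le N^{((d-1)/3+O(\eta))N}\Delta^{P-(d+1)N}+o(1).$$

This tends to zero for small $\eta$ and $\delta$, which completes the proof of Theorem 2. It remains to prove the Proposition.

#### 1. Units

Put $\tilde x=(x,1)$. Up to an affine function, $f=\sum a_i|u_i\cdot\tilde x|$ with $|u_i|=1$ and polynomially bounded $a_i$. Distances between the $u_i$ are taken modulo sign.

Let $r_i$ be the distance from $u_i$ to its second nearest neighbour, clipped to the interval $[1/N,N^{-1/d}]$. Then $|r_i-r_j|\le\operatorname{dist}(u_i,u_j)$. We classify the neurons as follows.

- Two neurons form a *pair* $U$ if $r_U:=\max(r_i,r_j)>2/N$ and their distance is at most $N^{-\eta}r_U$. All other neurons are then at distance at least $r_U/2$.
- An unpaired neuron with $r_i>2/N$ is a *singleton* $U$, with $r_U=r_i$. All other neurons are at distance at least $N^{-\eta}r_U$.
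- The remaining neurons are *frozen*.

Pairs and singletons are called *units*. Units whose hyperplanes stay at distance more than one from $D$ are absorbed in the affine part. For the others, align the signs of their $u_i$ and put

$$f_U=\sum_{i\in U}a_i|u_i\cdot\tilde x|,\qquad z_U=\sum_{i\in U}a_iu_i,\qquad|z|_U=\sqrt{Nr_U}\,\big(|z^\perp|+r_U|z|\big).$$

Here $z^\perp$ is the component orthogonal to one of the $u_i$ in $U$. Replacing that vector by another within $O(r_U)$ gives an equivalent norm.

#### 2. The amplitudes of units are small

We show that $|z_U|_U\le N^{4\eta}$ for all but $N^{1-\eta}$ units. We test $f$ against ridgelets [18],

$$\Psi_U=\lambda^{1/2}\psi(\lambda h(x))\,\chi(x_\parallel).$$

Here $H$ is a hyperplane of $U$, and $\lambda=N^{2\eta}/r_U$ for a singleton, $\lambda=N^{\eta/2}/r_U$ for a pair. The functions $\psi,\chi$ are smooth with compact support, and $\psi$ has $K$ vanishing moments.

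Consider another neuron, at distance $\rho$. If its hyperplane misses the support of $\Psi_U$, it contributes zero. Otherwise it crosses $H$ at an angle at least $c\rho$. Its integral against $\chi$ at height $h=t$ is then smooth in $t$, with $K$-th derivative $O(\rho^{-K})$, as one sees by shifting $x_\parallel$. Its contribution is at most $(\lambda\rho)^{-K}$ times a fixed power of $N$. The same argument applies to $\langle\Psi_U,\Psi_{U'}\rangle$.

Since $\lambda\rho\ge N^{\eta/2}/2$, a large $K$ makes all these terms negligible. Bessel's inequality and the bound on the test loss give

$$\sum_U\langle f_U,\Psi_U\rangle^2\le N^{o(1)} .$$

Outside the wedge between its hyperplanes, $f_U=(z_U\cdot\tilde x)\operatorname{sign}h$ for a suitable orientation of $H$. The wedge has width $o(1/\lambda)$. On it, $|f_U|\le C(|z_U^\perp|+|z_U|/\lambda)$. For amplitudes of opposite sign this follows from the triangle inequality, and for equal signs from $|a_i|+|a_j|\le C|z_U|$.

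Write $z_U\cdot\tilde x=qh+\ell(x_\parallel)$. An even $\psi$ with $\int|t|\psi\ne0$ detects $q$. An odd $\psi$ with $\int\operatorname{sign}(t)\psi\ne0$ detects $\ell$. Choosing $\psi,\chi$ from a fixed finite family, we obtain

$$|\langle f_U,\Psi_U\rangle|\ge c\lambda^{-1/2}\big(|z_U^\perp|+|z_U|/\lambda\big).$$

Hence $\sum_U|z_U|_U^2\le N^{1+6\eta+o(1)}$, which proves the claim. We freeze the neurons of the exceptional units. Recording their exact activation patterns costs a factor $e^{o(N)}$.

#### 3. Discrete data

Among neurons with $r_i<N^{-1/d}$, select greedily, in order of increasing $r_i$, a maximal family of disjoint closed balls $\bar B(u_i,r_i)$. Each ball contains at least three neurons $j$, all with $r_j\le2r_i$. Call the selected neurons, and those with $r_i=N^{-1/d}$, *centres*. Every $u_j$ is within $2r_j$ of a centre with $r_i\le r_j$.

Record the multiset of cells of size $N^{-1/d}$ that contain the centres, at a cost $e^{O(N)}$. Then locate each centre to precision $r_i$. For each centre, list the units and frozen neurons attached to it, with their types, signs and scales up to a factor of two. Locate each of them by a vector $\hat u$, to within a constant times its own scale.

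By (F4), the exact pattern of each non-exceptional frozen neuron then has $(\log N)^C$ possibilities. The total number of choices is at most

$$(\log N)^{CN}\prod_{\text{centres }i}(Nr_i^d)^{-1}\le(\log N)^{C'N}\prod_{j=1}^N(Nr_j^d)^{-1/3}, \tag{7}$$

where the scales are those recorded.

#### 4. Continuous data

Fix the discrete data, and let $n_2$ be the number of pairs. Then

$$f(X)=\mathsf Lz+\sum_Ue_U,\qquad e_U=\big(f_U-(z_U\cdot\tilde x)\operatorname{sign}(\hat u_U\cdot\tilde x)\big)(X).$$

The map $\mathsf L$ is a fixed linear map. The vector $z$ collects the $z_U$, the frozen neurons and the affine part, and has dimension at most $(d+1)(N-n_2+1)$. Each $e_U$ is supported on a slab of width $O(r_U)$, and $\|e_U\|\lesssim1$ by (F4) and step 2.

We use Sudakov's inequality [19]: a set of Gaussian width $w$ has a cover by $\exp(Cw^2/t^2)$ balls of radius $t$. The possible values of $e_U$ lie in $N^C$ subspaces of bounded dimension. A set of such values with diameter $t$ therefore has Gaussian width $O(t\sqrt{\log N})$. Widths add under Minkowski sums, which gives the following statement.

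**(S)** If each $e_U$ is confined to a set of diameter $t$, then $\sum_Ue_U$ is covered by $e^N$ balls of radius $Ct\sqrt{N\log N}$.

Apply (S) with $t\lesssim1$. After $e^N$ choices, $z$ lies in a ball of radius $\lesssim1$ for the seminorm $\max(\max_U|z_U|_U,\|\mathsf Lz\|/\sqrt N)$. By volume comparison, a further

$$\big(N^{O(\eta)}/\Delta\big)^{(d+1)(N-n_2+1)} \tag{8}$$

choices determine $z$ to precision $\Delta$. For a singleton, $f_U=\pm|z_U\cdot\tilde x|$, so $e_U$ is now known up to an error $\lesssim\Delta$.

For a pair, put $m=Nr_U$. We show that

$$\lesssim m^{(d+1)/2}\Delta^{-(d+1)} \tag{9}$$

further choices determine $e_U$ up to an error $\lesssim\Delta$. If the two amplitudes have the same sign, then $|a_iu_i|_U\lesssim1$, and it suffices to quantise this vector. Otherwise

$$f_U=\operatorname{sign}(v\cdot\tilde x)\operatorname{sign}(z_U\cdot\tilde x)\min\big(|v\cdot\tilde x|,|z_U\cdot\tilde x|\big),\qquad v=|a_i|u_i+|a_j|u_j,$$

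and the direction of $v$ is within $O(r_U)$ of $\hat u_U$. This expression is 1-Lipschitz in each linear form, so we may replace $z_U$ by its approximation. On the slab, $|z_U\cdot\tilde x|\lesssim m^{-1/2}$. It remains to quantise $v$. Let $T=\max(1,|v|_U)$.

*Case $T\le m$.* By (F4), the minimum is attained by $|v\cdot\tilde x|$ at $\lesssim m/T$ inputs. So $v\mapsto e_U$ has local Lipschitz constant $\lesssim T^{-1/2}$ for the norm $|\cdot|_U$. Each dyadic range of $T$ needs $O((\sqrt T/\Delta)^{d+1})$ choices, which is within (9).

*Case $T>m$.* The minimum is attained by $|v\cdot\tilde x|$ at $\lesssim1$ inputs. If $\Delta\ge m^{-1/2}$, rescale $v$ to $T=m$, at an error $\lesssim m^{-1/2}\le\Delta$. Otherwise record the direction of $v$ to precision $1/N$, in $O(m^d)$ ways. This fixes all but $\lesssim1$ entries of $e_U$. Those entries have size $\lesssim m^{-1/2}$ and lie in $\lesssim1$ affine subspaces of dimension at most $d+1$. The count is $\lesssim m^d(\Delta\sqrt m)^{-(d+1)}$, again within (9).

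A second application of (S), with $t\lesssim\Delta$, determines $f(X)$ up to an error $\lesssim\Delta\sqrt N$.

#### 5. The total

The powers of $\Delta$ in (8) and (9) multiply to $\Delta^{-(d+1)(N+1)}$. Since $(d+1)/2\le2d/3$, the factor $m^{(d+1)/2}$ of a pair is at most $C\prod_{j\in U}(Nr_j)^{d/3}$. Together with (7), each neuron thus contributes at most

$$N^{O(\eta)}(Nr_j^d)^{-1/3}(Nr_j)^{d/3}=N^{(d-1)/3+O(\eta)},$$

whatever its scale. This proves the Proposition. ∎
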